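\documentclass[pre,twocolumn,nofootinbib,floatfix]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sig}{\mathcal{S}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Long Resolution Plateaus Are Significant in Sparse Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multi-resolution community detection returns a partition for each value of a resolution parameter, and it is common to trust those partitions that stay optimal over a long interval, a ``plateau''. We prove that this rule is sound, without assuming a generative model for the network. The result covers modularity and the Constant Potts Model. It holds for all graphs on $n$ nodes with average degree $d\to\infty$ in which almost all edges join nodes of degree $n^{o(1)}$, at resolutions $\gamma$ (relative to the null model) with $(\gamma-1)\sqrt d\to\infty$ and $\gamma\le d^{o(1)}$. Write $\gamma=(e^\theta-1)/\theta$. In a nearly regular graph, a partition that stays optimal while $\theta$ grows by a fixed factor larger than two is significant: the probability that the null model contains \emph{any} equally good partition is exponentially small. For uneven degrees, the number two is replaced by an explicit function of one degree statistic. The proof rests on an extremal bound. At these resolutions, every nearly regular graph in this class has a partition that scores at least $8/9-o(1)$ times the optimum of its null model.
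\end{abstract}

\maketitle

\section{Introduction}

A large network can usually be divided into communities in many ways, from a few coarse groups to many fine ones. Most methods of community detection therefore carry a resolution parameter, and leave it to the user to decide which of its values reveal something real~\cite{Fortunato}.

Let $G$ be a simple graph with $n$ nodes, $m$ edges, adjacency matrix $A$, degrees $d_i$ and average degree $d=2m/n$. A null model is a symmetric array $p_{ij}\ge0$ with $\sum_{i<j}p_{ij}=m$. For a partition $\sigma$, the observed and expected numbers of internal edges are
\begin{align*}
 E(\sigma)&=\sum_{i<j}A_{ij}\,\delta(\sigma_i,\sigma_j),\\
 N(\sigma)&=\sum_{i<j}p_{ij}\,\delta(\sigma_i,\sigma_j).
\end{align*}
Following Reichardt and Bornholdt~\cite{RB}, the score at resolution $\gamma$ and its optimum are
\begin{equation}
 Q_\gamma(\sigma)=E(\sigma)-\gamma N(\sigma),\quad F(\gamma)=\max_\sigma Q_\gamma(\sigma).
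\end{equation}
Taking $p_{ij}$ proportional to $d_id_j$ gives modularity~\cite{NG}.\footnote{The usual choice $d_id_j/2m$ differs from ours by a factor $1+O(1/d)$, which only rescales $\gamma$. Its diagonal terms add a constant to the score.} Taking $p_{ij}=p=m/\binom n2$ gives the Constant Potts Model (CPM)~\cite{CPM}, whose customary resolution parameter is $\gamma p$.

Optimizing the score produces communities even in random graphs~\cite{Guimera,MS}, so some further criterion is needed. A popular one is to look for a \emph{plateau}, an interval of resolutions on which the optimal partition does not change~\cite{Arenas,RN,Delvenne,Weir}. Traag, Krings and Van Dooren~\cite{TKV} showed how to locate plateaus by bisection. They also proposed a second criterion, \emph{significance}, which asks how unlikely it is that an equally good partition can be found anywhere in a random graph. On benchmark networks they observed that significance peaks on the plateaus.

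There is no obvious reason for the two criteria to agree. A plateau compares a partition with other partitions of the same graph, whereas significance compares it with the partitions of other graphs. A poor partition might stay optimal simply because the graph offers nothing better. The number of plateaus has been studied~\cite{Gan}, but we know of no theorem that gives them a statistical meaning in a general network. The question of this paper is whether a plateau implies significance, and how long it has to be.

\section{Results}

We first specify the graphs and resolutions considered, and state the main theorem. We then derive it from an upper bound on the resolution profile of the null model and a lower bound on the profile of an arbitrary graph. The second bound is the main work. Finally, a planted partition shows how far the theorem could be improved.

\subsection{Plateaus}

We consider sequences of graphs with $n\to\infty$, and logarithms are natural. Throughout we make the following assumption.

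\medskip\noindent\textbf{(A)} \emph{The average degree satisfies $d\to\infty$. For some $\Lambda=n^{o(1)}$, the nodes of degree above $\Lambda$, called hubs, meet only $o(m)$ edges. Uniformly over pairs of non-hubs, $p_{ij}\le n^{-1+o(1)}$.}\medskip

For CPM and modularity the condition on $p_{ij}$ follows from the others. Nothing is assumed about short cycles, expansion or the origin of the graph. The degrees enter through
\begin{equation}
 \kappa=\liminf_{n\to\infty}\frac{\bigl(\sum_i\sqrt{d_i}\bigr)^2}{n\sum_id_i}\in[0,1].
\end{equation}
We call the graphs nearly regular if $\kappa=1$.

We call a resolution $\gamma=\gamma_n$ \emph{intermediate} if
\begin{equation}
 (\gamma-1)\sqrt d\to\infty\quad\text{and}\quad\gamma\le d^{o(1)}.
\end{equation}
Every fixed $\gamma>1$ is intermediate. Define $\theta>0$ by
\begin{equation}
 \gamma=T(\theta):=\frac{e^\theta-1}{\theta}=\int_0^1e^{\theta x}\,dx,
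\end{equation}
so that $T$ is increasing and convex, and put
\begin{equation}
 h=\log\bigl[d\,(e^\theta-1-\theta)\bigr],\qquad B(\gamma)=\frac{nh}{\theta}.
\end{equation}
Jensen's inequality gives $\theta\le2\log\gamma\le2(\gamma-1)$, and for $\theta\le1$ we have $\theta/2\le\gamma-1\le\theta$. Treating $\theta\le1$ and $\theta\ge1$ separately, we find that at intermediate resolutions
\begin{equation}
\begin{gathered}
 h\to\infty,\qquad\theta=o(h),\\
 h=o(d\theta^2),\qquad h=O(\log d).
\end{gathered}
\label{eq:facts}
\end{equation}

We say that $\sigma$ has a \emph{plateau of length} $\rho$ if there are intermediate resolutions $\gamma_1<\gamma_2$ with $\theta_2/\theta_1=\rho$ and
\begin{equation}
 Q_{\gamma_i}(\sigma)\ge(1-o(1))F(\gamma_i),\qquad i=1,2.
\end{equation}
Since $Q_\gamma(\sigma)$ is affine in $\gamma$ and $F$ is convex, the same then holds on all of $[\gamma_1,\gamma_2]$. Exact plateaus are a special case.

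\subsection{Significance}

The null graph $G^*$ has independent edge counts with means $p_{ij}$. These are Bernoulli or Poisson variables, the latter allowing $p_{ij}>1$. Starred quantities refer to $G^*$, and are computed with the same $p_{ij}$. In the spirit of ref.~\cite{TKV}, we let the null graph choose its own partition, and define
\begin{equation}
 P(\sigma)=\Pr\bigl(\exists\,\tau:E^*(\tau)\ge E(\sigma),\ N(\tau)\le N(\sigma)\bigr).
\end{equation}
Let $\varphi(x)=x\log x-x+1$. If community $c$ has $e_c$ internal edges where $\mu_c$ are expected, we also define
\begin{equation}
 \Sig(\sigma)=\sum_c\mu_c\,\varphi(e_c/\mu_c).
\end{equation}
This is the Poisson form of the significance of ref.~\cite{TKV}. For CPM it is a lower bound on their quantity $\sum_c\binom{n_c}2D(p_c\parallel p)$, where $n_c$ and $p_c$ are the size and density of community $c$, and $D$ is the binary Kullback--Leibler divergence.

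\begin{theorem}\label{thm:main}
Assume (A), and let $\sigma$ have a plateau of fixed length $\rho>1$. Let $h$ be evaluated at $\gamma_1$, and put
\begin{equation}
 \alpha=\frac{8\kappa}9,\qquad s=\alpha\,\frac{(1+\rho)^2}{4\rho}.
\end{equation}
Then $\Sig(\sigma)\ge(s-o(1))\,nh$, and if $s>1$,
\begin{equation}
 P(\sigma)\le\exp\bigl(-(s-1-o(1))\,nh\bigr).
\end{equation}
If in addition $\gamma_1\to\infty$, and all but $o(n)$ nodes have degree at least $c_0d$ for a constant $c_0>0$, then the same holds with $\alpha=1$.
\end{theorem}

For $\alpha>0$, the condition $s>1$ reads
\begin{equation}
 \rho>\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}.
\end{equation}
For nearly regular graphs this is exactly $\rho>2$. For example, a plateau covering $[1.1,\,1.22]$ or $[2,\,4.52]$ is long enough. Exponentially distributed degrees have $\kappa=\pi/4$, and $\rho\ge3.5$ suffices. A power law with exponent $5/2$ has $\kappa=3/4$, and $\rho\ge3.8$ suffices. Under the last assumption of the theorem, every fixed $\rho>1$ suffices.

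The theorem also applies to ordinary modularity. Suppose that $\kappa>0$, and that an optimal partition at $\gamma=1$ is still optimal at $1+\eta$, where $\eta\sqrt d\to\infty$. The interval $[1,1+\eta]$ contains plateaus of every fixed length, so $P(\sigma)$ decays faster than any exponential in $n$.

\subsection{Resolution profile}

The upper bound for the null model is a routine first-moment estimate. It uses a known reduction to a limited number of communities by random merging~\cite{DT}.

\begin{lemma}\label{lem:null}
For intermediate $\gamma$ and fixed $s>1$,
\[
 \Pr\bigl(F^*(\gamma)\ge sB(\gamma)\bigr)\le\exp\bigl(-(s-1-o(1))\,nh\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta=e^h=d\theta(\gamma-1)$ and $L=\lceil\Delta\rceil$. By the Chernoff bound, $m^*\ge m-(\gamma-1)m$ except with probability $e^{-(\gamma-1)^2m/2}\le e^{-n\Delta/8}$, which is negligible.

Give each community of an optimal partition of $G^*$ one of $L$ labels at random, and merge communities with equal labels. The expected score is
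\[
 \Bigl(1-\frac1L\Bigr)F^*+\frac{m^*-\gamma m}{L}\ge\Bigl(1-\frac1L\Bigr)F^*-\frac n\theta .
\]
So if $F^*\ge sB$, one of the $L^n$ labellings $\tau$ of the nodes has $\theta Q^*_\gamma(\tau)\ge(s-o(1))nh$. For a fixed $\tau$,
\begin{equation}
 \E\,e^{\theta Q^*_\gamma(\tau)}\le e^{(e^\theta-1-\theta\gamma)N(\tau)}=1.
 \label{eq:mgf}
\end{equation}
Markov's inequality and a union bound finish the proof.
\end{proof}

The next theorem says that no graph satisfying (A) with $\kappa>0$ falls far below this ceiling. It is proved in section~\ref{sec:methods}.

\begin{theorem}\label{thm:lower}
Assume (A). For intermediate $\gamma$,
\begin{equation}
 F(\gamma)\ge\Bigl(\frac{8\kappa}9-o(1)\Bigr)B(\gamma).
\end{equation}
If in addition $\gamma\to\infty$, and all but $o(n)$ nodes have degree at least $c_0d$ for a constant $c_0>0$, then $F(\gamma)\ge(1-o(1))B(\gamma)$.
\end{theorem}

The closest earlier results concern $\gamma=1$. Agdur, Kam\v cev and Skerman~\cite{AKS}, building on a bisection of Alon~\cite{Alon}, proved that the modularity $F/m$ is $\Omega(d^{-1/2})$ under mild conditions on the degrees. The sum $\sum_i\sqrt{d_i}$ appears there too. At intermediate resolutions that gain is outweighed by the penalty on two large parts. Cutting up a spanning tree gives modularity about $2/d$~\cite{OPR}. For fixed $\gamma>1$ and $\kappa>0$, Theorem~\ref{thm:lower} gives order $(\log d)/d$. We need both the logarithm and the constant in front of it.

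Theorem~\ref{thm:main} now follows from the curvature of $B$. The score of a fixed partition is a straight line in $\gamma$. If this line lies above $\alpha B$ at two distant points, it must pass above $B$ between them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\theta^2/2\le e^\theta-1-\theta\le e^\theta\theta^2/2$, the value of $h$ changes by at most $2\log\rho+\theta_2=o(h)$ along the plateau. Let $\theta=(\theta_1+\theta_2)/2$ and $\gamma=T(\theta)$. By convexity $\gamma\le(\gamma_1+\gamma_2)/2$. As $Q_\gamma(\sigma)$ is affine and non-increasing in $\gamma$, Theorem~\ref{thm:lower} gives
\begin{align*}
 \theta Q_\gamma(\sigma)&\ge\frac\theta2\bigl(Q_{\gamma_1}(\sigma)+Q_{\gamma_2}(\sigma)\bigr)\\
 &\ge(\alpha-o(1))\,nh\,\frac{\theta_1+\theta_2}4\Bigl(\frac1{\theta_1}+\frac1{\theta_2}\Bigr)\\
 &=(s-o(1))\,nh.
\end{align*}
We have $\mu\varphi(x/\mu)=\sup_\beta[\beta x-\mu(e^\beta-1)]$. Choosing $\beta=\theta$ in every community yields $\Sig(\sigma)\ge\theta Q_\gamma(\sigma)$. Finally, $P(\sigma)\le\Pr(F^*(\gamma)\ge Q_\gamma(\sigma))$, and Lemma~\ref{lem:null} applies.
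\end{proof}

\subsection{Planted partitions}

For nearly regular graphs, the lower bound on $\Sig$ as a function of $\rho$ cannot be improved by more than a factor $9/8$. The proof is in section~\ref{sec:planted}.

\begin{theorem}\label{thm:planted}
Let $\rho>1$ and $s>(1+\rho)^2/(4\rho)$. There are nearly regular graphs satisfying (A), and partitions $\sigma$ of them with a CPM plateau of length $\rho$, such that $\Sig(\sigma)=(s+o(1))\,nh$.
\end{theorem}

Ref.~\cite{TKV} suggests comparing significance with $n\log n$. Under (A) we have $h=o(\log n)$, so these partitions fall far short of that level. Nevertheless, for $\rho>2$, Theorem~\ref{thm:main} shows that a random graph almost never matches them. At these resolutions the relevant level of comparison is $nh$.

\section{Discussion}

We have shown that, in sparse graphs of large degree and at intermediate resolutions, a long plateau implies significance. The reason is that an arbitrary graph contains, at each such resolution, partitions comparable to the best that noise can produce. These partitions change with the resolution. One partition can keep up with them over a long interval only if it beats the null model somewhere inside that interval. The argument also indicates that plateaus should be measured by the ratio of their end points in $\theta$.

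The conclusion has limits. It rejects the null model by means of the partition found, but does not certify the assignment of each node. It is asymptotic, and our error terms decay slowly in $d$, so it gives no numerical guarantee for a network of small degree. Dense graphs and resolutions polynomial in $d$ are not covered.

We also do not know whether the constant $8/9$ is optimal for regular graphs at fixed $\gamma$. If it could be raised to $1$, as it can when $\gamma\to\infty$, then every plateau of fixed length $\rho>1$ in such graphs would be significant.

\section{Methods}
\label{sec:methods}

To prove Theorem~\ref{thm:lower} we grow a community in rounds, admitting the nodes that have unusually many neighbours among those already admitted. This resembles the incremental greedy procedure of Gamarnik and Li~\cite{GL} for Gaussian matrices, which attains a fraction $\sqrt{8/9}$ of the optimum. Their analysis uses the independence of the matrix entries. Here the graph is fixed, and the decisions of different nodes may be strongly dependent. We arrange for all this dependence to be positive, and show that it can then only help.

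\subsection{Growing one community}

Fix an integer $R$, and give each non-hub a level in $\{1,\dots,R\}$. For a non-hub $v$, let $\Gamma(v)$ be the set of its non-hub neighbours of lower level. For a hub, let $\Gamma(v)=\emptyset$. Two nodes are \emph{close} if they are joined by a path of length at most $2R$ consisting entirely of non-hubs. We write $e(U)$ for the number of edges inside a set $U$.

Let $\lambda=1/h$. For $0<q<\lambda$ and an integer $b\ge0$, let $k(b,q)$ be the largest integer $k$ with $\Pr(\Bin(b,q)\ge k)\ge q/\lambda$, and put
\[
 \chi(b,q)=\max\{0,\ k(b,q)-bq\}.
\]

\begin{lemma}\label{lem:one}
For every set of nodes $U$ and $0<q<\lambda$, there are random sets $C\subseteq W\subseteq U$ such that $W$ contains each node of $U$ independently with probability $\lambda$, and:
\begin{enumerate}
\item $\Pr(v\in C)=q$ for all $v\in U$;
\item $\Pr(v,w\in C)\ge q^2$ for distinct $v,w\in U$, with equality unless they are close;
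\item $\E\,e(C)\ge q^2e(U)+q\sum_{v\in U}\chi(|\Gamma(v)\cap U|,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $W$, and independent variables $\xi_v$ uniform on $[0,1)$. Treat the hubs first, and then the other nodes in order of level. Let $X_v=|\Gamma(v)\cap C|$. The law of $X_v+\xi_v$ is continuous, so there is a deterministic $t_v$ for which the event $\mathcal E_v=\{X_v+\xi_v\ge t_v\}$ has probability $q/\lambda$. Put $v$ in $C$ if $v\in W$ and $\mathcal E_v$ occurs. These two events are independent, which gives the first claim.

By induction, each indicator $\mathbf 1_{v\in C}$ is an increasing function of the independent variables $\mathbf 1_{w\in W}$ and $\xi_w$. Harris's inequality~\cite{Harris}, that such functions have non-negative covariance, gives the inequality in the second claim. Nodes that are not close depend on disjoint sets of variables, which gives the equality.

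Fix $v$, and let $b=|\Gamma(v)\cap U|$ and $Y\sim\Bin(b,q)$. Then
\begin{equation}
 \E f(X_v)\ge\E f(Y)\quad\text{for all convex }f.
 \label{eq:convex}
\end{equation}
This comparison is known for associated variables~\cite{DDR}, and the proof is short. Write $X_v=X'+I$, where $I$ is one of the $b$ indicators. Since $f(X'+1)-f(X')$ is increasing in $X'$, Harris's inequality gives
\[
 \E f(X'+I)\ge\E\bigl[(1-q)f(X')+qf(X'+1)\bigr].
\]
The bracket is again a convex function of $X'$, so we can repeat this for each indicator.

Let $t=\lfloor t_v\rfloor$. The event $\mathcal E_v$ occurs if $X_v>t$ and fails if $X_v<t$. Hence, by equation~\eqref{eq:convex},
\begin{align*}
 \E[X_v\mathbf 1_{v\in C}]&=qt+\lambda\,\E(X_v-t)_+\\
 &\ge qt+\lambda\,\E(Y-t)_+ .
\end{align*}
Now $\E(Y-t)_+$ is at least $(q/\lambda)(bq-t)$, and also at least $(q/\lambda)(k(b,q)-t)$. Therefore
\[
 \E[X_v\mathbf 1_{v\in C}]\ge q^2b+q\chi(b,q).
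\]
Summing over $v$ accounts for the edges that join a node $v$ to $\Gamma(v)$. Every other edge of $U$ lies in $C$ with probability at least $q^2$. This proves the third claim.
\end{proof}

\subsection{The gain of one node}

Define
\[
 a=\frac h{\varphi(e^\theta)},\qquad\omega=\frac{e^\theta-1-\theta}{\varphi(e^\theta)}.
\]
Here $\varphi(e^\theta)=\theta^2T'(\theta)=\sum_{j\ge2}(j-1)\theta^j/j!$. Comparing series gives $1/(1+\theta)\le\omega\le1$, and $\omega\to0$ if $\theta\to\infty$. Using equation~\eqref{eq:facts},
\begin{equation}
\begin{gathered}
 (\gamma-1)a=\frac{\omega h}\theta,\qquad a\le\frac{2h}{\theta^2},\\
 \frac ad=\omega he^{-h}=e^{-(1+o(1))h}.
\end{gathered}
\label{eq:a}
\end{equation}

\begin{lemma}\label{lem:gain}
Suppose that $bq=ua$, where $b/d$ and $u$ stay in a compact subset of $(0,\infty)$. Then, uniformly,
\[
 \chi(b,q)\ge(g(u)-o(1))\,h/\theta,
\]
with $g(u)=2\sqrt u-(1-\omega)u$. If $\theta\to\infty$, this also holds with $g(u)=1$.
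\end{lemma}

\begin{proof}
We may assume $g(u)>0$. Let $y=ua$ and $x=y+g(u)h/\theta$. We first show that
\begin{equation}
 y\,\varphi(x/y)\le(1+o(1))\,h.
 \label{eq:rate}
\end{equation}
For the first choice of $g$ we have $x=\gamma y+(2\sqrt u-u)h/\theta$. Bounding $T$ below by its tangent at $\theta$, we get for every $\beta>0$
\[
 \frac h\beta+yT(\beta)\ge\gamma y+\frac h\theta\Bigl(\frac\theta\beta+\frac{u\beta}\theta-u\Bigr)\ge x.
\]
Thus $\beta x-y(e^\beta-1)\le h$, and $\beta=\log(x/y)$ gives equation~\eqref{eq:rate}. For the second choice, $x=(1+o(1))h/\theta$ and $\log(x/y)=\theta+O(1)$, so it follows from $y\varphi(x/y)\le x\log(x/y)$.

Fix $\eta\in(0,1)$ and let $k=\lfloor y+(1-\eta)(x-y)\rfloor$. Since $h/\theta\to\infty$ and $\eta$ is arbitrary, it suffices to show that $\chi(b,q)\ge k-y$ for large $n$. This is trivial if $k\le y$, so assume $k>y$. By equations~\eqref{eq:facts} and~\eqref{eq:a} we have $k=o(b)$.

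The inequality of Zubkov and Serov~\cite{ZS} implies that, for integers $bq<k<b$,
\[
 \Pr(\Bin(b,q)\ge k)\ge1-\Phi\Bigl(\sqrt{2bD(k/b\parallel q)}\Bigr),
\]
where $\Phi$ is the standard normal distribution function. Applying $\log z\le z-1$ to the second term of $D$ gives
\[
 bD(k/b\parallel q)\le y\,\varphi(k/y)+\frac{(k-y)^2}{b-y}.
\]
The first term is at most $(1-\eta+o(1))h$, by equation~\eqref{eq:rate} and the convexity of $\varphi$. The second is $O(h^2/(\theta^2d))=o(h)$. So the tail probability is at least $e^{-(1-\eta+o(1))h}$. This exceeds $q/\lambda=e^{-(1+o(1))h}$, whence $k(b,q)\ge k$.
\end{proof}

\subsection{Building a partition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $R\ge2$, $\varepsilon\in(0,1/2)$ and $z>0$. The levels are chosen at the end. Put $b_v=|\Gamma(v)|$, so that $\sum_vb_v\le m$, and call $v$ \emph{good} if $\varepsilon d\le b_v\le d/\varepsilon$. Let
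\begin{gather*}
 q=2za/d,\qquad J=\lfloor(1-\varepsilon)/q\rfloor,\\
 r_j=1-(j-1)q,\qquad q_j=q/r_j .
\end{gather*}
For $j\le J$ we have $r_j\ge\varepsilon$, and so $q_j<\lambda$ for large $n$.

Let $U_1$ be the set of all nodes. For $j=1,\dots,J$, draw $C_j\subseteq W_j\subseteq U_j$ by Lemma~\ref{lem:one} with parameter $q_j$ and fresh randomness, and set $U_{j+1}=U_j\setminus C_j$. Let $\tau$ be the partition into $C_1,\dots,C_J$ and singletons.

\emph{Pairs of nodes.} Since $r_{j+1}=r_j(1-q_j)$, we have $\Pr(v\in U_j)=r_j$ and $\Pr(v\in C_j)=q$. Given $U_j$, two of its nodes both survive step $j$ with probability at least $(1-q_j)^2$, with equality unless they are close. Hence $\Pr(v,w\in U_j)\ge r_j^2$ for all pairs, and $\Pr(v,w\in C_j)=q^2$ for pairs that are not close. By (A) there are at most $n^{1+o(1)}$ close pairs, with total null weight at most $n^{o(1)}$. Writing $Z_{v,j}=|\Gamma(v)\cap U_j|$, we obtain
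\begin{align}
 \E N(\tau)&\le Jq^2m+n^{o(1)},\label{eq:N}\\
 \E E(\tau)&\ge Jq^2m+\sum_{j,v}q_j\,\E\bigl[\mathbf 1_{v\in U_j}\chi(Z_{v,j},q_j)\bigr].\label{eq:E}
\end{align}

\emph{Remaining neighbours.} We must rule out that the neighbours of a node are removed all at once. This is the purpose of the sets $W_j$. Let $v$ be good and $Y_j=|\Gamma(v)\cap C_j|$. Then $Z_{v,j+1}=Z_{v,j}-Y_j$ and $\E[Y_j\mid U_j]=q_jZ_{v,j}$. The law of total variance gives
\[
 \Var Z_{v,j+1}\le\Var Z_{v,j}+\E Y_j^2 .
\]
Since $Y_j\le|\Gamma(v)\cap W_j|$, the Chernoff bound gives $\Pr(Y_j>2\lambda b_v)\le e^{-\lambda b_v/3}$. This is at most $\lambda q$ for large $n$, because $\lambda b_v\ge\varepsilon d/h$ and $h=O(\log d)$. Therefore
\[
 \E Y_j^2\le2\lambda b_v\,\E Y_j+\lambda qb_v^2=3\lambda qb_v^2 .
\]
As $Jq\le1$, it follows that $\Var Z_{v,j}\le3\lambda b_v^2$, while $\E Z_{v,j}=r_jb_v\ge\varepsilon b_v$. Since $\lambda\to0$, we have $Z_{v,j}=(1+o(1))r_jb_v$ with probability $1-o(1)$, uniformly over good $v$ and $j\le J$.

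On that event $Z_{v,j}q_j=(1+o(1))u_va$, where $u_v=2zb_v/d$. Lemma~\ref{lem:gain} and $\chi\ge0$ now give
\[
 \E\bigl[\mathbf 1_{v\in U_j}\chi(Z_{v,j},q_j)\bigr]\ge r_j\,(g(u_v)-o(1))\,h/\theta .
\]
We insert this in equation~\eqref{eq:E}, drop the nodes that are not good, and subtract $\gamma$ times equation~\eqref{eq:N}. Note that $Jq\to1-\varepsilon$, that $(\gamma-1)qm=\omega zB$ by equation~\eqref{eq:a}, and that $\gamma n^{o(1)}=o(B)$. Since $F(\gamma)\ge\E Q_\gamma(\tau)$,
\begin{equation}
 \frac{F(\gamma)}{B(\gamma)}\ge(1-\varepsilon)\Bigl[\frac1n\sum_{v\text{ good}}g(u_v)-\omega z\Bigr]-o(1).
 \label{eq:master}
\end{equation}

\emph{Choosing the levels.} Let $d'_v$ be the number of non-hub neighbours of $v$, with $d_v'=0$ for a hub. By (A), $\sum_v(d_v-d'_v)=o(m)$, so Cauchy--Schwarz gives
\[
 \sum_v\sqrt{d_v'}\ge(\sqrt\kappa-o(1))\,n\sqrt d .
\]
Choose the levels independently and uniformly. Given that $v$ has level $\ell+1$, the variable $b_v$ is binomial with mean $\mu=d_v'\ell/R$. Then $\E\sqrt{b_v}\ge\sqrt\mu-1$, because $|\sqrt{b_v}-\sqrt\mu|\le|b_v-\mu|/\sqrt\mu$ when $\mu>0$. Moreover,
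\[
 \frac1R\sum_{\ell=0}^{R-1}\sqrt{\frac\ell R}\ge\frac23-\frac1R .
\]
Nodes that are not good contribute at most $n\sqrt{\varepsilon d}+m\sqrt{\varepsilon/d}\le2n\sqrt{\varepsilon d}$ to $\sum_v\sqrt{b_v}$. Hence some choice of levels has
\[
 M:=\frac1{n\sqrt d}\sum_{v\text{ good}}\sqrt{b_v}\ge\frac23\sqrt\kappa-\frac1R-2\sqrt\varepsilon-o(1).
\]
Take the first choice of $g$. Since $\sum_vu_v\le zn$ and $\omega\le1$, the bracket in equation~\eqref{eq:master} is at least $2\sqrt{2z}\,M-z$. We may assume $\kappa>0$, as $F\ge0$. Set $z=8\kappa/9$, and let $R\to\infty$ and $\varepsilon\to0$ after $n\to\infty$. The lower bound tends to $16\kappa/9-8\kappa/9=8\kappa/9$, which proves the first statement.

For the second statement take $z=1$ and $g=1$. Since $\omega\to0$, the bracket is the fraction of good nodes, up to $o(1)$. All but $o(n)$ nodes have $d_v'\ge c_0d/2$. If such a node has level above $1$, then $b_v\ge c_0d/(4R)$ with probability $1-o(1)$. At most $\varepsilon n$ nodes have $b_v>d/\varepsilon$. So for $\varepsilon\le c_0/(4R)$, some choice of levels makes a fraction at least $1-1/R-\varepsilon-o(1)$ of the nodes good. Letting $R\to\infty$ completes the proof.
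\end{proof}

\subsection{A planted plateau}
\label{sec:planted}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
For $\beta>0$ put $\theta_1=2\beta/(1+\rho)$, $\theta_2=\rho\theta_1$ and
\[
 V(\theta)=s\,\frac{\theta e^\beta-e^\theta+1}{\varphi(e^\beta)} .
\]
As $\beta\to0$, both $V(\theta_1)$ and $V(\theta_2)$ tend to $4\rho s/(1+\rho)^2>1$. Fix $\beta$ so that both exceed $1$.

Let $K\to\infty$ and $n=K^K$, and let $\sigma$ consist of $K$ equal groups. Put $w=2s\log K/\varphi(e^\beta)$ and $p_0=wK/n$. Join pairs independently, with probability $e^\beta p_0$ inside groups and $p_0$ between them. With probability $1-o(1)$ the graph has maximum degree $n^{o(1)}$, almost all its degrees are $(1+o(1))wK$, and its density is $p=(1+o(1))p_0$. Moreover, at fixed resolutions $h=(1+o(1))\log K$, and
\[
 \Sig(\sigma)=(s+o(1))\,nh,\quad\theta Q_\gamma(\sigma)=(V(\theta)+o(1))\,nh .
\]
It remains to show that $\theta F(\gamma)\le(V(\theta)+o(1))nh$ for fixed $\theta$ with $V(\theta)>1$. The optimum is monotone in the penalty and $V$ is continuous, so we may use the penalty $\gamma p_0$ in place of $\gamma p$.

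Random merging as in Lemma~\ref{lem:null}, now with $L=\lceil wK\rceil$ labels, loses only $O(n)$. It thus suffices to consider labellings of the nodes, and $\log L=(1+o(1))h$. Fix a small $\varepsilon>0$. A \emph{cell} is the intersection of a group with a label class, and it is \emph{big} if it has at least $\varepsilon n/K$ nodes. There are at most $(1+1/\varepsilon)^n$ possible families of big cells. The number of labellings with exactly $j$ nodes in big cells is therefore at most
\[
 (1+1/\varepsilon)^nL^{K/\varepsilon+n-j}=e^{(n-j)h+o(nh)} .
\]
With probability $1-o(1)$, the following three bounds on the contributions to $\theta Q_\gamma$ hold for all labellings.

First, pairs in different groups contribute at most $(n-j)h+o(nh)$. This follows from the count above, since their contribution satisfies equation~\eqref{eq:mgf}.

Second, the number of edges inside a given family of big cells has mean $O(nh)$. By the Chernoff bound and a union over the $e^{O(n)}$ families, it exceeds its mean by at most $o(nh)$. So these pairs contribute at most
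\[
 \theta j\,\frac w2\,(e^\beta-\gamma)+o(nh)=V(\theta)\,jh+o(nh),
\]
where we used that $V(\theta)>0$ implies $e^\beta>\gamma$.

Third, the number of edges inside the other cells has mean $\mu=O(\varepsilon nh)$. It exceeds $x=2nh/\log(1/\varepsilon)$ with probability at most $(e\mu/x)^x$, which is below $e^{-3nh/2}$ for small $\varepsilon$. This allows a union bound over all $L^n$ labellings, so these pairs contribute at most $\theta x$.

Since $V(\theta)>1$, the total is at most $V(\theta)nh+\theta x+o(nh)$. Letting $\varepsilon\to0$ slowly, and choosing a typical graph for each $K$, proves the theorem.
\end{proof}

\end{document}
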